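# WHERE THE PERTURBED OPTIMIZER CAN BE EXACT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Perturb-and-MAP replaces a draw from a Gibbs distribution on combinatorial structures by one optimization with noisy scores. A recent classification shows that for assignments and most matroids, every noise law makes this replacement wrong at some score vector. We prove that for $k$ of $n$ elements with $2\le k\le n-2$, and for assignments with at least two rows and three columns, every noise law is wrong at almost every score vector, even if the draws carry signed weights. For an arbitrary set of structures we prove a dichotomy, decided by a finite algebraic test: either weighted draws can be made exact on any bounded set of scores, or their average error is bounded away from zero on every ball. Matroids pass the test exactly when they are series-parallel, and bipartite perfect matchings exactly when the graph is Pfaffian. Among families closed under taking subsets, unweighted draws can be exact on an open set of scores exactly for the independent sets of chordal graphs.

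## 1 INTRODUCTION

A softmax distribution can be sampled with one maximization, after independent Gumbel variables have been added to the scores (Yellott, 1977). Perturb-and-MAP (Papandreou & Yuille, 2011) applies this recipe to subsets, trees and matchings, with one noise variable per element. Its output is commonly used as a substitute for a draw from the Gibbs distribution $p_\theta(x)\propto e^{\langle\theta,x\rangle}$ (Niepert et al., 2021).

Anonymous (2026, Theorem 1) determined when the substitution is exact at all score vectors $\theta$, allowing any joint noise law that does not depend on $\theta$. A matroid admits such a law if and only if it is a direct sum of single choices $U_{1,\ell}$ and single exclusions $U_{\ell-1,\ell}$. Assignments of three or more rows admit none.

That theorem guarantees one bad score vector for each noise law, and its proof uses scores tending to infinity. It does not exclude a noise law that is exact on a large ball, which would suffice for any application with bounded scores. Nor does it exclude a repair by weights attached to the noise.

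> *Can the perturbed optimizer sample the Gibbs distribution on a whole region of scores? Which structures allow it?*

For subsets and assignments it cannot: the scores at which a noise law is exact have Lebesgue measure zero (Theorem 1(a)). For every matroid with a $U_{2,4}$ or $\mathcal M(K_4)$ minor they are nowhere dense. No further minor has this effect, because every other matroid is a minor of one that is sampled exactly on an open set (Theorem 1(b)). Local exactness is thus strictly weaker than exactness. The five-basis matroid $\mathcal M_5$, one of the two obstructions in the earlier classification, has a noise law that is exact on an open cone.

The classification rests on a criterion for all sets of structures (Theorem 2). The law of the optimizer is a convolution of the noise with indicators of polyhedral cones, so it inherits their linear differential equations. We show that the Gibbs distribution solves these equations exactly when the Laplace transforms of the cones satisfy two algebraic conditions. For matroids, bipartite matchings and families closed under taking subsets, the conditions become series-parallel, Pfaffian and chordal.

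## 2 Preliminaries

**Notation.** $[n]=\{1,\dots,n\}$, $x_B$ is the indicator vector of $B$, and $q^+=\max(q,0)$. For a polynomial $R$, $R(\partial)$ is the corresponding differential operator. We write $\mathrm{TV}(p,q)=\frac12\sum_x|p(x)-q(x)|$.

### 2.1 Structures and Their Cones

A structure set is a nonempty $\mathcal X\subseteq\{0,1\}^E$ with $E$ finite. Its Gibbs distribution is $p_\theta(x)=e^{\langle\theta,x\rangle}/Z(\theta)$. A face of $\mathcal X$ is the vertex set of a nonempty face of its convex hull.

Let $V$ be the span of the differences of structures, and let $d=\dim V$. The normal cone of $x$ is
$$\mathcal N_x=\{y\in V:\langle y,x-x'\rangle\ge0\text{ for all }x'\in\mathcal X\},$$
with indicator $\chi_x$. The *cone transforms* and their ratios are
$$L_x(s)=\int_{\mathcal N_x}e^{-\langle s,y\rangle}\,dy,\qquad T_{xx'}=L_x/L_{x'}.$$
The integral converges on an open subset of $V$. It extends to a nonzero rational function, homogeneous of degree $-d$ (Appendix A.1). For $d=0$ it is $1$.

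We call a matroid *series-parallel* if it has no minor isomorphic to $U_{2,4}$ or $\mathcal M(K_4)$. A bipartite graph is *Pfaffian* if its edges have signs $\epsilon_e$ such that $\operatorname{sgn}(\sigma)\prod_{e\in\sigma}\epsilon_e$ is the same for all perfect matchings $\sigma$. A graph is *chordal* if it has no induced cycle of length at least four. An *independence system* is a structure set that contains all singletons and is closed under taking subsets.

### 2.2 Noise Laws and Their Agreement Sets

A noise law is a probability measure $\nu$ on $\mathbb R^E$. A *signed noise law* is a finite signed measure of total mass one. It describes draws of the noise with integrable real weights that do not depend on the scores. In both cases $Q^\nu_\theta(x)$ is the $\nu$-measure of the set of $\xi$ for which $x$ maximizes $\langle\theta+\xi,\cdot\rangle$ over $\mathcal X$, with ties resolved by a fixed order.

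**Definition 1** (local exactness and obstruction)**.** The *agreement set* of $\nu$ is $\mathcal A(\nu)=\{\theta:Q^\nu_\theta=p_\theta\}$. A structure set is *locally exact* if $\mathcal A(\nu)$ has nonempty interior for some noise law $\nu$. It is *obstructed* if for every nonempty open $\Omega\subseteq\mathbb R^E$ there is $\delta>0$ such that every signed noise law satisfies
$$\int_\Omega \mathrm{TV}(p_\theta,Q^\nu_\theta)\,d\theta\ge\delta .$$

## 3 Local Exactness

The proofs are in Appendices A, B and C.

### 3.1 Subsets, Matroids, Matchings and Independent Sets

**Theorem 1** (classification on regions of scores)**.**

*(a) Let $\mathcal X$ be the $k$-subsets of $[n]$ with $2\le k\le n-2$, or the assignments of $n\ge2$ rows to $N\ge\max(n,3)$ columns. For every signed noise law, $Q^\nu_\theta\ne p_\theta$ at Lebesgue-almost every $\theta$. Moreover $\mathcal X$ is obstructed.*

*(b) The bases of a matroid are obstructed if and only if the matroid is not series-parallel. Every series-parallel matroid is a minor of a matroid whose bases are locally exact.*

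*(c) The perfect matchings of a bipartite graph that has one are obstructed if and only if the graph is not Pfaffian.*

*(d) An independence system is locally exact if and only if it consists of the independent sets of a chordal graph. In that case there are $\varepsilon>0$ and a noise law such that $Q^\nu_\theta=p_\theta$ whenever $\max_ie^{\theta_i}<\varepsilon$. Every other independence system is obstructed.*

By part (b), the spanning trees of a connected graph are obstructed exactly when the graph has a $K_4$ minor. The spanning trees of a fan, a path with one more vertex joined to all of its vertices, are locally exact (Appendix B.3). With four or more vertices a fan is not a cactus, so it has no noise law that is exact everywhere (Anonymous, 2026).

The smallest example of this gap is $\mathcal M_5$, with bases $13,14,23,24,34$. One noise law samples its Gibbs distribution at every score vector for which $13$ is the unique best basis.

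### 3.2 All Structure Sets

**Theorem 2** (criterion and dichotomy)**.** *For a structure set $\mathcal X$ consider two conditions.*

- *(C1) For all $x,y\in\mathcal X$, every irreducible factor of the numerator or denominator of $T_{xy}$, in lowest terms, is a linear form $\ell$, and each $z\in\mathcal X$ satisfies $\ell(z-x)=0$ or $\ell(z-y)=0$.*
- *(C2) If structures satisfy $x_1+\dots+x_k=y_1+\dots+y_k$, then $L_{x_1}\cdots L_{x_k}=L_{y_1}\cdots L_{y_k}$.*

*If both hold, every bounded set of scores lies in the agreement set of a signed noise law with a smooth, compactly supported density. If either fails, $\mathcal X$ is obstructed, and the agreement set of every noise law is nowhere dense.*

The test is finite, since (C2) needs checking only on a basis of the integer affine dependencies of $\mathcal X$.

Three structures explain (C1). The differential equations express $p_\theta(x)$ through $p_\theta(y)$. So does multiplication by $e^{\langle\theta,x-y\rangle}$, which shifts differential operators. Comparing the two operations around a triple gives
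$$T_{xy}(s-z)\,T_{yz}(s-x)\,T_{zx}(s-y)=1 .$$
The three factors are homogeneous about three different centers, and only the linear forms in (C1) can cancel. Conversely, the two conditions give a product of factorials for each coefficient of the series expansion of $1/Z$. The differential equations then hold coefficient by coefficient.

For perfect matchings (C1) always holds, and (C2) asks that the sign of a matching be a product over its edges. Planar bipartite graphs are Pfaffian (Kasteleyn, 1967), so weighted draws reproduce their dimer distributions on any bounded set of scores.

## 4 Related Work

The closest work is Anonymous (2026). We use its setting, its idea of passing to small subfamilies, and its decomposition of the assignment cone by shortest-path trees. Its reduction to subfamilies needs exactness at unbounded scores, and Lemma A.1 replaces it by an algebraic one.

For a single choice, compatibility with additive noise on a restricted set of utilities was studied by Börsch-Supan (1990). Armstrong & Vickers (2015) read the probability of choosing nothing as a distribution function, which is the starting point of Appendix B.2. Jain et al. (2026) take that route for entmax. Signed mixtures of maximizers appear in Dogan & Yildiz (2023). In these works the scores of the alternatives are not tied together by shared elements.

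Radchenko & Rodriguez Villegas (2021) proved that the reciprocal of an independence polynomial is a Horn hypergeometric series exactly for chordal graphs. Our calculations in Appendix B.1 parallel their recursion and their formula for cycles. Cattani et al. (2001) showed that the reciprocal of the determinant is hypergeometric, the algebraic fact closest to Theorem 1(c). Neither paper concerns sampling. The identity for three structures is a compatibility condition of the kind behind the Ore–Sato theorem (Abramov & Petkovšek, 2002).

Two combinatorial facts in Appendix B.3 are known, and we include their short proofs. The base polytope of $\mathcal M(K_4)$ has a facet with three levels (Grande & Sanyal, 2017). The representation of series-parallel matroids through forests is a matroid form of a result of Kwon & Oum (2014).

## 5 Conclusion

For subsets and assignments, failure at some score vector strengthens to failure at almost every score vector (Theorem 1). For every structure set, the cone transforms decide whether weighted draws can be exact on a region (Theorem 2).

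Three questions remain open. We prove measure zero only for the families of Theorem 1(a), and nowhere density for the other obstructed sets. We do not estimate the constant $\delta$. Finally, we do not determine which series-parallel matroids and Pfaffian graphs are themselves locally exact without weights.

## A The Criterion

Lemmas A.2 and A.3 show that (C1) and (C2) hold exactly when the Gibbs distribution solves the differential equations of the cones. Lemma A.4 turns such a solution into a signed noise law.

Both laws depend only on the projections of $\theta$ and $\xi$ to $V$, and neither changes when $\mathcal X$ is translated. In this appendix we therefore take $0\in\mathcal X\subset V$ and $\theta,\xi\in V$. More generally, an affine isomorphism of structure sets transports both laws, with its transpose acting on scores and noise. It also preserves (C1) and (C2).

### A.1 Relations and Faces

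The extreme rays of $\mathcal N_x$ are spanned by the outer unit normals of the facets through $x$. Triangulate $\mathcal N_x$ using only these rays. A simplicial cone spanned by $r_1,\dots,r_d$ contributes $|\det(r_1,\dots,r_d)|/\prod_i\langle r_i,s\rangle$ to $L_x$. The operator $\partial_{r_1}\cdots\partial_{r_d}$ maps its indicator to $|\det(r_1,\dots,r_d)|$ times the point mass $\delta_0$.

Let $D(s)=\prod_r\langle r,s\rangle$, the product over all facet normals. Then $A_x=DL_x$ is a nonzero polynomial, and
$$D(\partial)\chi_x=A_x(\partial)\delta_0. \tag{A.1}$$

A *relation* is a family of real polynomials $(R_x)_{x\in\mathcal X}$ with $\sum_xR_x(\partial)\chi_x=0$ as distributions. By (A.1), every relation has $\sum_xR_xL_x=0$. Since $\sum_x\chi_x=1$ almost everywhere, taking all $R_x$ equal to one nonzero linear form gives
$$\sum_xL_x=0\qquad\text{if }d\ge1. \tag{A.2}$$

For fixed $\xi$, ties occur on a null set of scores. By Fubini's theorem, $Q^\nu_\theta(x)=\int\chi_x(\theta+\xi)\,\nu(d\xi)$ for almost every $\theta$. Hence every signed noise law and every relation satisfy
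$$\sum_xR_x(\partial)\,Q^\nu_\theta(x)=0 \tag{A.3}$$
as distributions in $\theta$. We say that *$p$ satisfies the relations* if (A.3) holds for every relation with $p_\theta$ in place of $Q^\nu_\theta$.

For a face $F$, the symbols $V_F$, $\mathcal N^F_x$, $\chi_x^F$, $L^F_x$ and $T^F_{xy}$ refer to $F$ as a structure set.

**Lemma A.1** (faces)**.** *(i) If $(R_x)$ is a relation, then $(R_x|_{V_F})_{x\in F}$ is a relation of $F$.*

*(ii) Under (C1), every facet normal takes exactly two values on $\mathcal X$.*

*(iii) If (C1) and (C2) hold for $\mathcal X$, they hold for $F$, and $T^F_{xy}=T_{xy}|_{V_F}$ for $x,y\in F$.*

*Proof.* (i) Let $u$ be maximized exactly on $F$, and let $\Pi$ be the orthogonal projection to $V_F$. As $t\to\infty$, the function $\chi_x(\cdot+tu)$ converges boundedly to $\chi^F_x\circ\Pi$ if $x\in F$, and to zero otherwise. The relation passes to the limit. On functions of the form $f\circ\Pi$, the operator $R(\partial)$ acts through $R|_{V_F}$.

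(ii) Suppose that a facet normal $r$ takes a value at $y$ that is neither its maximum nor its minimum. Then neither $r$ nor $-r$ spans an extreme ray of $\mathcal N_y$, so $L_y$ has no pole along $r^\perp$.

Now let $x$ lie on the facet $F$ with normal $r$. The simplicial cones of $\mathcal N_x$ that contain $r$ project to a triangulation of $\mathcal N^F_x$. The others contribute no pole along $r^\perp=V_F$. Therefore
$$\big(\langle r,s\rangle L_x(s)\big)\big|_{V_F}=L^F_x\neq0. \tag{A.4}$$
So $\langle r,s\rangle$ is a factor of $T_{xy}$ that takes at least three values on $\mathcal X$, contrary to (C1).

(iii) By induction we may assume that $F$ is a facet. The formula for $T^F_{xy}$ follows from (A.4), and it implies (C2) for $F$. A nonzero linear form on $V$ is not constant on $\mathcal X$, so each factor $\ell$ of $T_{xy}$ has $\ell(x-y)\ne0$. Its restriction to $V_F$ is thus a nonzero form with the property in (C1). Every factor of $T^F_{xy}$ is such a restriction. □

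### A.2 Three Structures

**Lemma A.2** (necessity)**.** *If $p$ satisfies the relations, then (C1) and (C2) hold.*

*Proof. Shifts.* For $u\in V$ put $f_u=e^{\langle u,\theta\rangle}/Z(\theta)$. No nonzero operator $R(\partial)$ annihilates $f_u$. Indeed, for $u$ interior to the convex hull of $\mathcal X$, the function $f_u$ is positive and integrable, so its Fourier transform is nonzero near the origin. Other values of $u$ reduce to this case by the identity
$$e^{\langle u,\theta\rangle}R(\partial)f=R(\partial-u)\big(e^{\langle u,\theta\rangle}f\big).$$
Let $\mathbb R[s]$ act on $C^\infty(V)$ by $s=\partial$. Then each $f_u$ is a nonzero vector of the $\mathbb R(s)$-vector space $\mathbb R(s)\otimes_{\mathbb R[s]}C^\infty(V)$.

By (A.1), $(A_yD)(\partial)\chi_x=(A_xD)(\partial)\chi_y$. By hypothesis the same equation holds for $f_x$ and $f_y$. Multiplying it by $e^{\langle u,\theta\rangle}$ gives, in that vector space,
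$$f_{x+u}=T_{xy}(s-u)\,f_{y+u}. \tag{A.5}$$

*Condition (C2).* Let $\sum_ix_i=\sum_iy_i$. Use (A.5) to replace the $x_i$ in $f_{x_1+\dots+x_k}$ by the $y_i$, one at a time. This gives $\prod_iT_{x_iy_i}(s-u_i)=1$ for certain vectors $u_i$. Substitute $ts$ for $s$ and let $t\to\infty$. The ratios are homogeneous of degree zero, so $\prod_iT_{x_iy_i}(s)=1$.

*Condition (C1).* Passing from $f_{x+z}$ to $f_{y+z}$, then to $f_{y+x}$, and back to $f_{z+x}$ gives
$$T_{xy}(s-z)\,T_{zx}(s-y)\,T_{yz}(s-x)=1.$$
Let $g$ be an irreducible factor of $T_{xy}$. All factors of the ratios are homogeneous. By unique factorization, $g(s-z)$ equals $g'(s-y)$ or $g'(s-x)$ for a homogeneous polynomial $g'$. Comparing terms of top degree gives $g'=g$. So $z-y$ or $z-x$ is a period of $g$.

The periods of a nonconstant polynomial form a proper linear subspace $W$. We have shown that $\mathcal X\subseteq(x+W)\cup(y+W)$. Hence $V=W+\mathbb R(x-y)$, and $W$ is a hyperplane. Being homogeneous, irreducible and $W$-periodic, $g$ is a linear form with kernel $W$. □

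### A.3 The Series of the Reciprocal Partition Function

Let $\Lambda$ be the group and $C$ the convex cone generated by $\mathcal X$. Let $\ell_1,\dots,\ell_J$ be the linear forms whose set of values on $\mathcal X$ is $\{0,1\}$. No two of them are proportional.

Conditions (C1) and (C2) together are equivalent to a representation
$$T_{x0}(s)=\kappa(x)\prod_j\ell_j(s)^{c_j\ell_j(x)}\qquad(x\in\mathcal X), \tag{A.6}$$
with integers $c_j$ and a homomorphism $\kappa:\Lambda\to\mathbb R^\times$.

To see this, note that by (C1) each $T_{x0}$ is a constant $\kappa(x)$ times a product of powers of the $\ell_j$. If $\ell_j(x)=\ell_j(y)$, then $\ell_j$ is not a factor of $T_{xy}$. So its exponent in $T_{x0}$ depends only on $\ell_j(x)$, and it vanishes when $\ell_j(x)=0$. By (C2), equal sums of structures give equal products of the constants $\kappa(x)$. Sums of different lengths may be padded with zeros, because $\kappa(0)=1$. Hence $\kappa$ extends to $\Lambda$. The converse is immediate from (A.6).

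**Lemma A.3** (sufficiency)**.** *Under (C1) and (C2), $p$ satisfies the relations. Moreover, on a nonempty open set,*
$$\frac1{Z(\theta)}=\sum_{m\in\Lambda\cap C}b(m)e^{\langle m,\theta\rangle},\qquad b(m)=\kappa(m)^{-1}\prod_j\big(\ell_j(m)!\big)^{-c_j}.$$

*Proof.* Define $b$ by this formula on $\Lambda\cap C$, and by zero on the rest of $\Lambda$. The cone $C$ is cut out by the facets through the vertex $0$. By Lemma A.1(ii), $C=\{s:\ell_j(s)\ge0\text{ for all }j\}$.

*The face of an exponent.* For $m\in\Lambda\cap C$ consider the face
$$F=\{x\in\mathcal X:\ell_j(x)=0\text{ whenever }\ell_j(m)=0\},$$
which contains $0$. When $m$ is written as a nonnegative combination of structures, only members of $F$ occur. So $m\in V_F$, and $F\neq\{0\}$ if $m\ne0$.

If $x\notin F$, some $\ell_j(m-x)$ equals $-1$, so $b(m-x)=0$. If $x\in F$, then $\ell_j(m)\ge1$ whenever $\ell_j(x)=1$. In that case $m-x\in C$, the ratio $T_{x0}$ is regular at $m$, and $b(m-x)=b(m)T_{x0}(m)$. By Lemma A.1(iii), any polynomials $R_x$ therefore satisfy
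$$\sum_{x\in\mathcal X}R_x(m)\,b(m-x)=b(m)\sum_{x\in F}R_x(m)\,T^F_{x0}(m). \tag{A.7}$$

*The series.* Take all $R_x=1$ and apply (A.2) to $F$. This gives $\sum_xb(m-x)=0$ for $m\in\Lambda\cap C$ with $m\neq0$, while $b(0)=1$. Some linear functional is at least one on $\mathcal X\setminus\{0\}$. By induction on its integer part, this recurrence has only one solution supported in $C$.

The coefficients of the geometric expansion $1/Z=\sum_k(1-Z)^k$ solve the same recurrence, so they equal $b$. The expansion converges absolutely, and may be differentiated term by term, on the nonempty open set $\{Z<2\}$.

*The relations.* For a relation $(R_x)$, the coefficient of $e^{\langle m,\theta\rangle}$ in $\sum_xR_x(\partial)p_\theta(x)$ is the left side of (A.7). The right side vanishes, because $\sum_{x\in F}R_xL^F_x=0$ on $V_F$ by Lemma A.1(i). So $\sum_xR_x(\partial)p_\theta(x)$ vanishes on an open set, and everywhere by analyticity. □

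### A.4 A Signed Noise Law

We use the fundamental principle of Ehrenpreis, Malgrange and Palamodov in the following form (Ehrenpreis, 1970; Palamodov, 1970; see Oberst, 1990). *The module $C^\infty(\mathbb R^d)$ is injective over the ring of differential operators with constant coefficients: a homomorphism into it from a submodule of any module extends to that module.* The real version follows from the complex one by taking real parts.

**Lemma A.4** (construction)**.** *If $p$ satisfies the relations and $\Omega\subset V$ is an open ball centered at $0$, some signed noise law with density in $C_c^\infty(V)$ has $\Omega\subseteq\mathcal A(\nu)$.*

*Proof.* List all faces $\tau_1,\tau_2,\dots$ of the cones $\mathcal N_x$ in order of nondecreasing dimension. Let $\lambda_k$ be Lebesgue measure on $\tau_k$, of the dimension of $\tau_k$, and let $\mathcal W$ be the module of distributions generated by the $\lambda_k$. By hypothesis, $\chi_x\mapsto p_\theta(x)$ defines a homomorphism on the submodule generated by the $\chi_x$. Extend it to $\Psi:\mathcal W\to C^\infty(V)$.

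By induction on $k$ we find $\varphi\in C_c^\infty(V)$ with $\lambda_i*\varphi=\Psi(\lambda_i)$ on $\Omega$ for all $i\le k$. Suppose that $\varphi$ works for $i<k$, and put $h=\Psi(\lambda_k)-\lambda_k*\varphi$. Decompose vectors as $z=z^\parallel+z^\perp$, along and orthogonal to the span of $\tau_k$.

For $v$ in that span, $\partial_v\lambda_k$ is a linear combination of the measures on the facets of $\tau_k$. Hence $\partial_vh=0$ on $\Omega$, and $h(\theta)=h(\theta^\perp)$ there.

Choose $h_1\in C_c^\infty(\tau_k^\perp)$ equal to $h$ on $\Omega\cap\tau_k^\perp$. Choose a smooth compactly supported $\beta$ of integral one on the span of $\tau_k$, and a point $u$ in the relative interior of $\tau_k$. Set
$$\varphi_t(z)=h_1(z^\perp)\,\beta(z^\parallel+tu).$$
For $\theta\in\Omega$, the function $y\mapsto\varphi_t(\theta-y)$ is supported within a bounded distance of $tu$. No earlier cone contains $u$. So for large $t$ we have, on $\Omega$, $\lambda_i*\varphi_t=0$ for $i<k$ and $\lambda_k*\varphi_t=h$. Replacing $\varphi$ by $\varphi+\varphi_t$ completes the step.

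At the end $\chi_x*\varphi=p_\theta(x)$ on $\Omega$ for every $x$. The density $\xi\mapsto\varphi(-\xi)$ therefore gives $Q^\nu_\theta=p_\theta$ on $\Omega$. Summing over $x$ shows that its mass is one. □

### A.5 Proof of Theorem 2

If (C1) and (C2) hold, apply Lemmas A.3 and A.4. Multiplying by a smooth compactly supported probability density on $V^\perp$ gives a density on $\mathbb R^E$.

*The error bound.* If either condition fails, Lemma A.2 gives a relation for which $g=\sum_xR_x(\partial)p_\theta(x)$ is a nonzero analytic function. Given a nonempty open $\Omega\subseteq V$, choose $\phi\in C_c^\infty(\Omega)$ with $\int g\phi=1$. By (A.3), every signed noise law satisfies
$$1=\sum_x\int\big(p_\theta(x)-Q^\nu_\theta(x)\big)R_x(-\partial)\phi\,d\theta\le2\max_x\|R_x(-\partial)\phi\|_\infty\int_\Omega\mathrm{TV}(p_\theta,Q^\nu_\theta)\,d\theta .$$
A nonempty open subset of $\mathbb R^E$ contains a product of nonempty open subsets of $V$ and $V^\perp$, so $\mathcal X$ is obstructed.

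*Nowhere density.* Suppose that $\nu$ is a noise law and that $\mathcal A(\nu)$ is dense in a nonempty open set $\Omega$. Fix $\theta\in\Omega$ and $x$. If $\theta'-\theta$ is interior to $\mathcal N_x$, then $x$ is the unique optimum at $\theta'+\xi$ whenever it is an optimum at $\theta+\xi$. So $Q^\nu_\theta(x)\le Q^\nu_{\theta'}(x)$.

Letting such $\theta'\in\mathcal A(\nu)$ tend to $\theta$ gives $Q^\nu_\theta(x)\le p_\theta(x)$. Both sides sum to one over $x$, so $\Omega\subseteq\mathcal A(\nu)$. This contradicts the error bound. □

## B Independent Sets, Matroids and Matchings

By Theorem 2, a structure set is obstructed exactly when (C1) or (C2) fails. Appendices B.1 and B.2 prove Theorem 1(d), Appendix B.3 proves part (b), and Appendix B.4 proves part (c).

### B.1 Independence Systems

We show that an independence system satisfies (C1) and (C2) if and only if it consists of the independent sets of a chordal graph.

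*Necessity.* Suppose that a minimal non-structure $S$ has $|S|\ge3$. The proper subsets of $S$ form a face. In that face $\sum_{i\in S}x_i\le|S|-1$ defines a facet whose normal takes $|S|$ values, contrary to Lemma A.1. So $\mathcal X$ consists of the independent sets of a graph.

An induced cycle of length $n\ge4$ gives another face, on which we now compute. The empty set is optimal when $y\le0$, so $L_0=\prod_j(-1/s_j)$. The singleton $e_i$ is optimal when $y_i\ge y_{i-1}^++y_{i+1}^+$ and all remaining coordinates are nonpositive. Integrating first over $y_i$ gives
$$T_{e_i0}(s)=-\frac{s_i^2}{(s_i+s_{i-1})(s_i+s_{i+1})}.$$
By (C2), $T_{x0}=\prod_{i:x_i=1}T_{e_i0}$. Evaluating (A.2) at $s=(1,\dots,1)$ and using the transfer matrix of the cycle, we obtain
$$0=\sum_x\Big(-\frac14\Big)^{|x|}=\operatorname{tr}\begin{pmatrix}1&-1/4\\1&0\end{pmatrix}^{n}=2^{1-n},$$
since the matrix has the double eigenvalue $1/2$. This contradiction shows that the graph is chordal.

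*Sufficiency.* A nonempty chordal graph $G$ has a vertex $v$ whose neighborhood $K$ is a clique (Dirac, 1961). We eliminate $v$ as in the algorithm of Frank (1976). Write $x(K)$ and $s(K)$ for coordinate sums over $K$.

The best extension of an independent set $x'$ of $G-v$ has score $y_v^++\langle y',x'\rangle$, where $y'_j=y_j-y_v^+$ on $K$ and $y'_j=y_j$ elsewhere. So $x$ is optimal exactly when its restriction $x'$ is optimal for $y'$ and $y_v\in I_x$. Here $I_x$ is $[0,\infty)$ if $x_v=1$, is $\mathbb R$ if $x(K)=1$, and is $(-\infty,0]$ otherwise.

The map $y\mapsto(y',y_v)$ preserves Lebesgue measure, so
$$L_x=L^{G-v}_{x'}\int_{I_x}e^{-s_vq-s(K)q^+}\,dq .$$
Dividing by the case $x=0$ gives, with the convention $0^0=1$,
$$T_{x0}=T^{G-v}_{x'0}\;(-s_v)^{x_v}\,s(K)^{x(K)}\,\big(s_v+s(K)\big)^{-x_v-x(K)}.$$
These forms take values in $\{0,1\}$ on independent sets. By induction, (A.6) holds with $\kappa(m)=(-1)^{\sum_im_i}$.

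### B.2 A Noise Law for Chordal Graphs

Let $G$ be chordal, with vertex set $E$. Regard $h=1/Z$ as a function of $w_i=e^{\theta_i}$, and for $S\subseteq E$ put
$$h_S=\Big(\prod_{i\in S}-\frac{\partial}{\partial w_i}\Big)h.$$
By Lemma A.3 and the value of $\kappa$, $h_S(0)=(-1)^{|S|}b(x_S)>0$. So the hypothesis of the next lemma holds for small $\varepsilon>0$, which completes the proof of Theorem 1(d).

**Lemma B.1** (truncated clocks)**.** *If every $h_S$ is nonnegative on $[0,\varepsilon]^E$, some noise law satisfies $Q^\nu_\theta=p_\theta$ on $\Omega=\{\theta:\max_ie^{\theta_i}<\varepsilon\}$.*

*Proof. The law.* Define a nonnegative measure for a vector of clocks $\zeta\in(0,\varepsilon]^E$. On the piece where exactly the coordinates in $S$ are below $\varepsilon$, give those coordinates the density $h_S(\zeta)$. The fundamental theorem of calculus, applied in each coordinate, gives
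$$h(w)=\sum_{S\subseteq E}\int_{\prod_{i\in S}(w_i,\varepsilon)}h_S(t_S,\varepsilon,\dots,\varepsilon)\,dt_S\qquad(w\in[0,\varepsilon)^E).$$
So the measure has mass $h(0)=1$, and $\mathbb P(\zeta_i>w_i\text{ for all }i)=h(w)$. These probabilities determine it.

Let $\xi_i=-\log\zeta_i$ and $\theta\in\Omega$. An element with $\zeta_i=\varepsilon$ has negative perturbed score and belongs to no optimum. On each piece the other perturbed scores have a joint density. Hence ties have probability zero, and $Q^\nu_\theta$ is continuous on $\Omega$. Moreover $Q^\nu_\theta(0)=h(w)=p_\theta(0)$.

*Decay.* We argue by induction on $|E|$, the empty graph being trivial. Fix $x$ and put $u(\theta)=Q^\nu_\theta(x)-p_\theta(x)$.

Setting $w_i=0$ shows that $G-i$ satisfies the hypothesis, and that the clocks other than $\zeta_i$ have the law constructed for $G-i$. By induction they sample the Gibbs distribution of $G-i$. The perturbed score of $i$ is nonnegative with probability $w_i/(1+w_i)$, and the Gibbs probability of containing $i$ is at most $w_i$. Both laws on $G$ are thus within total variation $w_i$ of the Gibbs distribution of $G-i$. Hence
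$$|u(\theta)|\le2\min_ie^{\theta_i}\qquad(\theta\in\Omega). \tag{B.1}$$

*Uniqueness.* The cone $\mathcal N_0$ is the negative orthant, so $\delta_0=\prod_i(-\partial_i)\chi_0$. Then (A.1) gives the relation
$$D(\partial)\chi_x=A_x(\partial)\prod_i(-\partial_i)\chi_0.$$
Both laws satisfy it, by (A.3) and Lemma A.3. They agree at the empty set, so $D(\partial)u=0$ on $\Omega$.

Since $\mathcal X$ is closed under taking subsets, each facet normal is $-e_i$ or nonnegative. So $D(\partial)=\pm\prod_k\partial_{v_k}$ with nonzero vectors $v_k\le0$. Translation by $tv_k$, $t>0$, maps $\Omega$ into itself. Integrating along these directions gives
$$\sum_{I}(-1)^{|I|}\,u\Big(\theta+t\sum_{k\in I}v_k\Big)=0\qquad(\theta\in\Omega),$$
where $I$ runs over all sets of indices $k$. By (B.1), every term with $I\ne\varnothing$ tends to zero as $t\to\infty$. Therefore $u(\theta)=0$. □

### B.3 Matroids

*The two minors.* The bases of a minor form a face, obtained by fixing coordinates. By Lemma A.1 it suffices to show that $U_{2,4}$ and $\mathcal M(K_4)$ fail (C1).

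The bases of $U_{2,4}$ are affinely isomorphic to $\{\pm e_1,\pm e_2,\pm e_3\}$. For this set,
$$L_{e_1}(s)=\int_0^\infty e^{-s_1t}\,\frac{4\sinh(s_2t)\sinh(s_3t)}{s_2s_3}\,dt=\frac{8s_1}{\prod_{\pm,\pm}(s_1\pm s_2\pm s_3)}.$$
The denominator is symmetric in the three variables, so $T_{e_1e_2}=s_1/s_2$. The form $s_1$ takes three values, and (C1) fails.

The spanning-tree polytope of $K_4$ has dimension five. The trees containing two edges of a fixed triangle form a face isomorphic to a product of two triangles, which is a facet. A tree can contain zero, one or two of these edges, so (C1) fails by Lemma A.1(ii).

*Forest matroids.* Let $H$ be a forest on the vertex set $E$, with a bipartition $(B,E\setminus B)$. Represent $b\in B$ by the unit vector $\mathsf e_b$ and $e\notin B$ by $\sum_{b\sim e}\mathsf e_b$, over the field with two elements. Call the result a *forest matroid*.

The symmetric difference $B\triangle U$ is a basis exactly when the biadjacency matrix of $H[U]$ is square and nonsingular. A forest has at most one perfect matching, so this happens exactly when $H[U]$ has one. The bases are therefore the images of the matchings $M$ of $H$ under
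$$M\mapsto x_B+\sum_{be\in M}\big(x_{\{e\}}-x_{\{b\}}\big).$$
This affine map is injective, because the signed incidence vectors of a forest are linearly independent. The matchings of $H$ are the independent sets of its line graph, which is chordal. So forest matroids satisfy (C1) and (C2) and are locally exact.

*Series-parallel matroids.* Every matroid without the two minors is a direct sum of matroids built from one element by series and parallel extensions (Brylawski, 1971; Oxley, 2011). The class of minors of forest matroids contains the one-element matroids and is closed under direct sums. It is closed under duality, which exchanges the two sides of $H$.

Series extension is dual to parallel extension, and parallel extension at $e$ commutes with deleting or contracting other elements. It therefore remains to show that a parallel extension of a forest matroid at $e$ belongs to the class.

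If $e\in B$, attach a leaf to $e$. If $e\notin B$ has vector $c$, attach a path $e,b,e'$ with two new vertices. Now $e$ has vector $c+\mathsf e_b$, while $b$ and $e'$ have vector $\mathsf e_b$. Contracting $e$ identifies $\mathsf e_b$ with $c$ and leaves two parallel copies of the original element.

Thus every series-parallel matroid is a minor of a locally exact one. By Lemma A.1(iii) it satisfies (C1) and (C2). This proves Theorem 1(b). □

*Examples.* The cycle matroid of a fan is the forest matroid of a path, with the spokes as $B$. So is $\mathcal M_5$, with the path $2,1,4,3$ and $B=\{1,3\}$.

For $\mathcal M_5$ put $a=e^{\theta_4-\theta_3}$, $b=e^{\theta_2-\theta_1}$, $c=e^{\theta_4-\theta_1}$ and $A=(1+a)(1+b)$. Then $h=1/(A+c)$. The only functions $h_S$ that are not visibly positive are $(A-c)/(A+c)^3$ and $2(2A-c)/(A+c)^4$. So Lemma B.1 applies with $\varepsilon=1$, as claimed in Section 3.1.

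### B.4 Perfect Matchings

Delete the edges that lie in no perfect matching, and write $P_\sigma$ for the permutation matrix of a matching $\sigma$. By Birkhoff's theorem, $V$ consists of the matrices supported on the edge set $E$ with zero row and column sums. We claim that
$$T_{\sigma\sigma'}(s)=\operatorname{sgn}(\sigma)\operatorname{sgn}(\sigma')\prod_{e\in\sigma\setminus\sigma'}s_e\Big/\prod_{e\in\sigma'\setminus\sigma}s_e . \tag{B.2}$$
Both sides are multiplicative over connected components, and single edges contribute nothing. So assume that the graph is connected, with $n\ge2$ vertices on each side.

*The cone transform.* Identify $V$ with $\mathbb R^E$ modulo the potentials $(u_i+v_j)_{ij\in E}$, and first let $\sigma$ be the identity. Give each off-diagonal edge $ij$ an arc $i\to j$ of length $y_{ii}-y_{ij}$. This digraph is strongly connected, since it is connected and every arc lies on a cycle. The identity is optimal exactly when no cycle has negative length.

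As in Anonymous (2026, Appendix B.2), subtract the potentials given by the shortest-path distances to vertex $1$. This produces a representative $y\le0$ that vanishes on $\sigma$ and on a spanning tree $H$ directed toward $1$. The tree is unique for almost every $y$. Conversely, every such representative lies in $\mathcal N_\sigma$ and has $H$ as a shortest-path tree.

The images of these orthants thus tile $\mathcal N_\sigma$. Each $\sigma\cup H$ is a spanning tree of the bipartite graph, so the remaining unit vectors form a basis of the image of $\mathbb Z^E$. All tiles, for all $\sigma$, therefore have the same determinant $\gamma$, and
$$L_\sigma(s)=\gamma\,(-1)^d\,\frac{\prod_{e\in\sigma}s_e}{\prod_{e\in E}s_e}\sum_H\prod_{e\in H}s_e .$$
By the matrix-tree theorem the last sum is a principal cofactor of $-s$. For general $\sigma$ it is a principal cofactor of $-sP_\sigma^\top$. A matrix with zero row and column sums has all its cofactors equal, and permuting its columns multiplies their common value by the sign of the permutation. This proves (B.2).

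*The signs.* Formula (B.2) implies (C1). It also shows that (C2) holds exactly when $P_\sigma\mapsto\operatorname{sgn}(\sigma)$ extends to a homomorphism on the lattice $\Lambda'$ generated by the $P_\sigma$. A Pfaffian signing gives this property, since equal sums of permutation matrices have equally many terms.

Conversely, $\Lambda'$ contains every integer matrix supported on $E$ whose row and column sums are all equal. To see this, add a large multiple of $\sum_\sigma P_\sigma$ and decompose the result into perfect matchings by König's theorem. So $\mathbb Z^E/\Lambda'$ is torsion-free, and a homomorphism $\Lambda'\to\{\pm1\}$ extends to $\mathbb Z^E$. Its values on the unit vectors form a Pfaffian signing. This proves Theorem 1(c). □

## C Almost Every Score Vector

A set of positive measure need not contain a ball, so (A.3) cannot be applied to it directly. For each family of Theorem 1(a) we give an identity that survives restriction to a measurable set. Once the agreement sets are shown to be null, Theorem 2 shows that the families are obstructed. Throughout, scores lie in $\mathbb R^E$, $\chi_x$ indicates that $x$ is optimal, and $\mathcal A=\mathcal A(\nu)$ for a signed noise law $\nu$.

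### C.1 Subsets

Fix a $(k-2)$-set $S$ disjoint from $[4]$, and let $B=S\cup\{i,j\}$ with distinct $i,j\in[4]$. For $y$ with distinct entries,
$$\chi_B(y)=\sum_{b\in B}\ \prod_{e\in B\setminus\{b\}}\mathbf 1\{y_e>y_b\}\prod_{e\notin B}\mathbf 1\{y_e<y_b\}.$$
For the two elements $e\in[4]\setminus B$, write $\mathbf 1\{y_e<y_b\}=1-\mathbf 1\{y_e>y_b\}$. Modulo bounded functions that omit one of $y_1,\dots,y_4$, we obtain $\chi_B\equiv\sum_{b\in B}\phi_b$, where
$$\phi_b=\prod_{e\in(S\cup[4])\setminus\{b\}}\mathbf 1\{y_e>y_b\}\prod_{e\notin S\cup[4]}\mathbf 1\{y_e<y_b\}$$
does not depend on $B$. Hence
$$\chi_{S12}+\chi_{S34}-\chi_{S13}-\chi_{S24}\equiv0 .$$
Its alternating sum over the sixteen corners of a box in the first four coordinates therefore vanishes, provided each corner has distinct entries. By Fubini's theorem, the same combination of the $Q^\nu_\theta$ has vanishing alternating sum whenever the corners avoid a fixed null set.

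Suppose that $\mathcal A$ has positive measure. Translation is continuous in $L^1$, so the boxes with all corners in $\mathcal A$ have positive measure in the space of base points and side lengths. The alternating sum of the Gibbs combination is analytic on that space, so it vanishes for every box.

Send the scores in $S$ to $+\infty$ and those outside $S\cup[4]$ to $-\infty$. With $w_i=e^{\theta_i}$, the Gibbs combination tends to $Y/Z_4$, where
$$Y=(w_1-w_4)(w_2-w_3),\qquad Z_4=\sum_{i<j\le4}w_iw_j .$$
So $\partial_{w_1}\partial_{w_2}\partial_{w_3}\partial_{w_4}(Y/Z_4)=0$. But this derivative is $24\,Y\prod_i\partial_{w_i}Z_4\big/Z_4^5$ plus a polynomial divided by $Z_4^4$. The quadric $Z_4$ is irreducible, so it does not divide that product of linear forms. This contradiction shows that $\mathcal A$ is null. □

### C.2 Assignments

Let $\sigma(i)=i$, and let $\sigma'$ be $\sigma$ with its first two values exchanged. The entries $11,12,21,22$ form the *block*.

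**Lemma C.1** (a relation of second order)**.** $U:=\partial_{12}\partial_{21}\chi_\sigma+\partial_{11}\partial_{22}\chi_{\sigma'}=0$.

*Proof.* We use two standard facts about the assignment polytope. Adjacent assignments differ along a single alternating path or cycle. Faces are cut out by setting entries to zero and column sums to one, which gives:

(F) An assignment belongs to a face if each of its entries occurs in some member of the face and it uses the same columns as some member.

*Reduction to two-dimensional faces.* For adjacent $\pi,\pi'$, let $\omega_{\pi\pi'}$ be surface measure on the common wall of their cones, divided by $\|P_\pi-P_{\pi'}\|$. Then
$$\nabla\chi_\pi=\sum_{\pi'}(P_\pi-P_{\pi'})\,\omega_{\pi\pi'}.$$
The derivative of $\omega_{\pi\pi'}$ in a direction orthogonal to $P_\pi-P_{\pi'}$ is a linear combination of the surface measures on the normal cones of two-dimensional faces. Put
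$$\omega=\omega_{\sigma\sigma'},\qquad\alpha=\partial_{12}\chi_\sigma+\omega,\qquad\alpha'=\partial_{11}\chi_{\sigma'}+\omega .$$
The measure $\alpha$ involves only neighbors $\pi\ne\sigma'$ of $\sigma$ that use the entry $12$. Such a neighbor cannot also use $21$. So $\partial_{21}\alpha$ is a combination of the kind just described. The same holds for $\partial_{22}\alpha'$ and $(\partial_{21}+\partial_{22})\omega$, and hence for
$$U=\partial_{21}\alpha+\partial_{22}\alpha'-(\partial_{21}+\partial_{22})\omega . \tag{C.1}$$
Near a relative interior point of the normal cone of a two-dimensional face $F$, only members of $F$ can be optimal. It therefore suffices to prove $U=0$ with the optimization restricted to each such $F$.

*Faces missing $\sigma$ or $\sigma'$.* If $F$ contains $\sigma$ but not $\sigma'$, then by (F) no member uses $12$, or no member uses $21$. Both terms of $U$ vanish. The opposite case is symmetric, and the case of neither is trivial.

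*Parallelograms.* A face containing both has $\sigma\sigma'$ as an edge. Being a planar $0/1$ polytope, it is a parallelogram or a triangle. For a parallelogram,
$$\chi_\sigma=\mathbf 1\{t>0\}\,g,\qquad\chi_{\sigma'}=(1-\mathbf 1\{t>0\})\,g$$
almost everywhere, where $t=y_{11}+y_{22}-y_{12}-y_{21}$ and $g$ does not involve the block. Both operators act as $\partial_t^2$, so $U=0$.

*Triangles.* The third vertex $\pi$ is adjacent to $\sigma$ and $\sigma'$, so it uses at most one entry of the block.

Suppose that it uses none. The arcs $i\to\pi(i)$ with $\pi(i)\ne i$ form one path or cycle through $1$ and $2$. By symmetry, assume that it contains a path from $1$ to $2$. Close this path with the arc $2\to1$ and keep $\sigma$ elsewhere. The resulting assignment uses $21$ but not $12$, and it lies in $F$ by (F). It would be a fourth vertex, which is impossible.

So $\pi$ uses exactly one entry of the block, and by symmetry we take it to be $11$. Let $X,Y,W$ be the scores of $\sigma,\sigma',\pi$. On the indicators,
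$$\partial_{12}=\partial_{21}=\partial_Y,\qquad\partial_{22}=\partial_X,\qquad\partial_{11}=\partial_X+\partial_W=-\partial_Y.$$
Hence $U=\partial_Y(\partial_Y\chi_\sigma-\partial_X\chi_{\sigma'})$. This vanishes because $\chi_\sigma$ and $\chi_{\sigma'}$ are the derivatives of $\max(X,Y,W)$ in $X$ and $Y$. □

For a locally finite signed measure $\mu$, let $[\mu]$ be the density of its absolutely continuous part. Write $\Delta^v_tf=(f(\cdot+tv)-f)/t$.

**Lemma C.2** (derivatives in measure)**.** *If $\mu$ and $\partial_v\mu$ are locally finite signed measures, then $\Delta^v_t[\mu]\to[\partial_v\mu]$ locally in measure as $t\to0$.*

*Proof.* The measure $\Delta^v_t\mu$ is the average of the translates of $\partial_v\mu$ along a segment of length $|t|\,\|v\|$. The averages of the absolutely continuous part converge to $[\partial_v\mu]$ in $L^1_{\rm loc}$.

On a given ball, split the singular part into a measure on a compact null set and a remainder of total variation below $\eta$. The average of the first is supported on a set whose Lebesgue measure tends to zero. The average of the second has total variation below $\eta$. Since $\eta$ is arbitrary, the claim follows. □

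*Transfer to the agreement set.* Replace each measure $\mu$ in the proof of Lemma C.1 by $\int\mu(\cdot+\xi)\,\nu(d\xi)$, and keep its name. These averages are locally finite, because the original measures have uniformly bounded variation on unit balls. All derivative identities persist, and now $[\chi_\pi]=Q^\nu_\theta(\pi)$ almost everywhere.

If two functions agree almost everywhere on $\mathcal A$, the difference of their difference quotients tends to zero in measure on bounded subsets of $\mathcal A$. This follows from the continuity of translation in $L^1$. Lemma C.2 therefore gives, almost everywhere on $\mathcal A$,
$$[\alpha]-[\omega]=\partial_{12}p_\theta(\sigma),\qquad[\alpha']-[\omega]=\partial_{11}p_\theta(\sigma').$$
Apply $\Delta_t^{e_{21}}$ to the first equation and $\Delta_{-t}^{e_{22}}$ to the second, and add. The terms in $[\omega]$ combine to
$$-\frac{[\omega](\theta+te_{21})-[\omega](\theta-te_{22})}{t}=-\big(\Delta_t^{e_{21}+e_{22}}[\omega]\big)(\theta-te_{22}).$$
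Translation is continuous for local convergence in measure. So by Lemma C.2 and (C.1), the left side tends to $[U]=0$. We conclude that
$$g(\theta):=\partial_{12}\partial_{21}p_\theta(\sigma)+\partial_{11}\partial_{22}p_\theta(\sigma')=0\quad\text{almost everywhere on }\mathcal A .$$

*The Gibbs distribution violates the relation.* For entries $e,f$ not used by $\pi$,
$$\partial_e\partial_fp_\theta(\pi)=p_\theta(\pi)\big(2\,\mathbb E_{p_\theta}[x_e]\,\mathbb E_{p_\theta}[x_f]-\mathbb E_{p_\theta}[x_ex_f]\big).$$
Give score zero to the diagonal and to the entries $ij$ with $i,j\le3$, and send the other scores to $-\infty$. Whether $n=2$ or $n\ge3$, the Gibbs distribution tends to the uniform distribution on six assignments, and
$$g(\theta)\to2\cdot\frac16\Big(\frac29-\frac16\Big)=\frac1{54}.$$
So $g$ is a nonzero analytic function. Its zero set is null, and therefore so is $\mathcal A$. This completes the proof of Theorem 1(a). □
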